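# Metric k-node-disjoint hop-constrained survivable networks: near-logarithmic approximation and integrality gap

Claude

*Autonomous unpublished manuscript*

**Abstract**
Given a complete graph on $n$ nodes with metric edge weights, an arbitrary set of demand pairs, and integers $k\ge1$ and $L\ge2$, we seek a minimum weight subgraph that joins every pair by $k$ node-disjoint paths of at most $L$ edges. We give a randomized $O(\log n\log\log n)$-approximation algorithm for this problem. The ratio is independent of $k$ and $L$, and both the connectivity requirement and the hop bound are met exactly. The algorithm rounds the path-flow relaxation. We also show that the ratio is optimal for this relaxation up to a factor $O((\log\log n)^2)$. For $L=3$ and every fixed $k$, the integrality gap is $\Omega(\log n/\log\log n)$ in the Euclidean plane, even after adding every inequality that is valid for a single demand.

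**Keywords** Survivable network · Hop constraint · Node-disjoint paths · Metric weights · Approximation algorithm · Integrality gap

## 1 Introduction

A telecommunication network should keep working when some equipment fails, and its backup routes should be short. The first requirement is usually expressed by disjoint paths, and the second by a bound on the number of links in each path.

Let $G=(V,E)$ be a graph with edge weights $d(e)$, and let $D$ be a set of pairs of distinct nodes, called *demands*. An *$L$-$st$-path* is a path between $s$ and $t$ with at most $L$ edges. The *$k$-node-disjoint hop-constrained network design problem* ($k$NDHP) asks for a minimum weight subgraph containing $k$ internally node-disjoint $L$-$st$-paths for every $(s,t)\in D$. The problem is *metric* if $G$ is complete and the weights are positive and satisfy the triangle inequality.

### 1.1 Polyhedral results

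The edge-disjoint version was studied by Huygens et al. [16] and Bendali et al. [3], and through hop-indexed flows by Botton et al. [5]. Diarrassouba, Mahjoub, Mahjoub and Yaman [8] formulate the $k$NDHP for $L=2,3$ and solve it by branch-and-cut. Their instances are complete Euclidean graphs. They observe sizable gaps and call for tighter formulations. They also leave open how the connectivity and the distribution of the demands affect the difficulty of the problem. These questions are our starting point.

### 1.2 Approximation with general weights

For $L=2$, the problem is close to the fault-tolerant 2-spanner problem, for which Dinitz and Krauthgamer [10] obtain ratio $O(\log n)$. For $L\ge3$, the hardness of spanner problems [9] excludes polylogarithmic ratios even when $k=1$, under standard complexity assumptions. For $L\ge5$ and $k$ in the input, a single demand is already NPO-complete [4].

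Recent algorithms therefore relax the hop bound. For $k=1$, Haeupler et al. [14], Filtser [11] and Chekuri and Jain [6] lose polylogarithmic factors in both weight and hops. Gholami and Hajiaghayi [12] reduce both factors to $O(\log|D|)$. Chekuri and Jain also give bicriteria results for a related model with edge failures.

### 1.3 Approximation with metric weights

For $k=1$ and demands with a common root, the hop bound can be kept. Althaus et al. [2] give ratio $O(\log n)$ for the $L$-hop spanning tree. Kantor and Peleg [17] give a constant ratio for the Steiner version when $L$ is fixed. Without hop bounds, Cheriyan and Vetta [7] obtain ratio $O(\log k)$ for arbitrary demands.

**Table 1** Approximation results for related problems

| Weights | Demands | Connectivity | Hops | Ratio | Reference |
|---|---|---|---|---|---|
| General | Arbitrary | $1$ | $O(L\log\lvert D\rvert)$ | $O(\log\lvert D\rvert)$ | [12] |
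| Metric | Rooted, spanning | $1$ | $L$ | $O(\log n)$ | [2] |
| Metric | Rooted | $1$ | $L$, fixed | $O(1)$ | [17] |
| Metric | Arbitrary | Any $k$ | Unbounded | $O(\log k)$ | [7] |
| Metric | Arbitrary | Any $k$ | Any $L\ge2$ | $O(\log n\log\log n)$ | This paper |

We prove the last line of Table 1. To our knowledge, no polylogarithmic ratio with an exact hop bound was known for metric weights and arbitrary demands, even for $k=1$ and $L=3$. We also show that, for $L=3$ and fixed $k$, the worst gap of the formulation of [8] on metric instances lies between $\Omega(\log n/\log\log n)$ and $O(\log n\log\log n)$.

We use the following notation. Instances are metric, with $L\ge2$ and $n=|V|\ge4$. We assume $n\ge k+1$, which is necessary for feasibility. The ends of the demands are *terminals*, and $R$ is their set. We write $d\cdot x=\sum_e d(e)x(e)$ and $B(v,\rho)=\{u:d(u,v)\le\rho\}$. A *measure* is a function $\nu:V\to\mathbb R_+$, extended additively to subsets.

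Section 2 presents the relaxation, and Section 3 gives four clustering lemmas. Section 4 describes and analyzes the algorithm. Section 5 proves the lower bound, and Section 6 concludes.

## 2 Linear programming relaxation

Let $\mathcal P_{st}$ be the set of $L$-$st$-paths. The *path-flow relaxation* minimizes $d\cdot x$ over $x\in[0,1]^E$ and $\varphi\ge0$ subject to

$$\sum_{P\in\mathcal P_{st}}\varphi_P=k,\qquad \sum_{P\in\mathcal P_{st}:\,e\in P}\varphi_P\le x(e)\qquad\text{for all }(s,t)\in D,\ e\in E.\tag{1}$$

Let $z_k$ be its value. Using hop-indexed flow variables, one finds in polynomial time an optimal solution supported on polynomially many paths.

Call $y\in\mathbb R_+^E$ a *unit solution* if every demand $(s,t)$ has a random $L$-$st$-path that contains each edge $e$ with probability at most $y(e)$. We assume these distributions are given explicitly. If $x$ satisfies (1), then $x/k$ is a unit solution.

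Let $T(v)$ be the sum of the $k$ smallest weights of edges at $v$. The edges at a terminal have total $x$-value at least $k$, and $x\le1$. Hence

$$\sum_{s\in R}T(s)\le2\,d\cdot x.\tag{2}$$

The next lemma relates (1) to the formulation of [8]. A *3-$st$-path-cut* is the set of edges joining nonconsecutive classes of a partition $(V_0,\dots,V_4)$ with $s\in V_0$ and $t\in V_4$.

**Lemma 1** *Let $L=3$. If $x\in[0,1]^E$ has value at least $k$ on every $st$-cut and every 3-$st$-path-cut, for all $(s,t)\in D$, then $x$ extends to a solution of (1).*

*Proof* Fix a demand, and take a copy $u'$ of each $u\ne s,t$. Form the arcs $(s,t)$, $(s,u)$, $(u,v')$ and $(v',t)$, with the capacities given by $x$, and the arcs $(u,u')$, with infinite capacity. Every finite directed $st$-cut has capacity at least the $x$-value of an $st$-cut or a 3-$st$-path-cut [3]. So there is a flow of value $k$, and it decomposes into 3-$st$-paths of $G$.

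Only an edge $uv$ used in both directions can exceed its capacity. In that case, move equal amounts of flow from $(s,u,v,t)$ and $(s,v,u,t)$ to $(s,u,t)$ and $(s,v,t)$, until one direction is unused. □

## 3 Clustering lemmas

### 3.1 Node classes

The first lemma splits the nodes into classes, each of which will carry one path per demand. Charging to nearest-neighbor distances is familiar from metric network design [7].

**Lemma 2** *One can partition $V$ in polynomial time into nonempty classes $U_1,\dots,U_{k+1}$ such that $\sum_i d(v,U_i)\le19\,T(v)$ for all $v\in V$.*

*Proof* Put $\kappa=k+1$ and $m=\lceil\kappa/2\rceil$. Let $0=d_1(v)\le d_2(v)\le\cdots$ be the distances from $v$ to all nodes, and let $r(v)=d_m(v)$. Then $T(v)=\sum_{i\le\kappa}d_i(v)\ge\kappa r(v)/2$.

Scan the nodes by nondecreasing $r$, and select $v$ if no selected node lies within distance $2r(v)$. For a selected node $z$, let $e(z)$ be its distance to the nearest other selected node, or $\infty$ if there is none. The open balls of radius $e(z)/2$ around the selected nodes are disjoint, and each contains at least $m$ nodes.

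Properly 2-color a minimum spanning tree of the selected nodes. If there are at least two of them, each $z$ has a selected node $z'$ of the opposite color at distance $e(z)$. List the nodes of the ball around $z$ by distance from $z$. Assign them to the classes in the order $1,\dots,\kappa$ or $\kappa,\dots,1$, according to the color of $z$, until nodes or classes run out. Assign all other nodes arbitrarily.

Consider the $i$th class in the order of $z$. If the ball has at least $i$ nodes, this class is within distance $d_i(z)$ of $z$. Otherwise $i>m$ and $d_i(z)\ge e(z)/2$. The class is then among the first $m$ in the order of $z'$, so its distance from $z$ is at most $e(z)+r(z')\le3e(z)/2\le3d_i(z)$. Thus $\sum_i d(z,U_i)\le3T(z)$.

Every $v$ has a selected node $z$ within distance $2r(v)$, and $T(z)\le T(v)+2\kappa r(v)$. Therefore $\sum_i d(v,U_i)\le3T(v)+8\kappa r(v)\le19T(v)$. □

### 3.2 Centers

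The following is the usual filtering step of facility location [19].

**Lemma 3** *For a measure $\nu$ and $\theta>0$, one can find $S\subseteq R$ with $|S|\le\nu(V)/\theta$ that meets $B(s,2\rho)$ whenever $s\in R$, $\rho\ge0$ and $\nu(B(s,\rho))\ge\theta$.*

*Proof* For each terminal, take its smallest ball of measure at least $\theta$, if there is one. Choose disjoint balls greedily by nondecreasing radius, and let $S$ consist of their centers. Every ball in the statement meets a chosen ball of no larger radius. □

### 3.3 Cores

Let $\rho_j=4^j$ for the *scales* $j=0,\dots,K$, where $K$ is fixed in Section 4. The next lemma is an analogue for measures of the compression of net-trees [15]. Its bound does not depend on the number of scales.

**Lemma 4** *For a measure $\nu$ and $\varepsilon>0$, one can find at most $2\nu(V)/\varepsilon$ pairs $(z,i)$, called cores, with the following property. If $\nu(B(v,\rho_j))>\varepsilon$, then some core $(z,i)$ with $i\le j$ satisfies*

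$$\nu\big(B(v,\rho_j)\setminus B(z,5\rho_i)\big)\le\varepsilon.\tag{3}$$

*Proof* Process the scales in increasing order. At scale $j$, call $v$ active if $\nu(B(v,\rho_j))>\varepsilon$ and no earlier core satisfies (3). Choose a maximal set of active nodes at pairwise distances greater than $4\rho_j$, and create a core $(z,j)$ for each chosen $z$. Now (3) holds for all active nodes.

To count the cores, make $(z,j)$ the parent of every core $(z',i)$ with $i<j$ that has no parent yet and satisfies $d(z,z')\le2\rho_j$. The separation makes this parent unique. The *territory* of $(z,j)$ is the union of the balls $B(z',\rho_i)$ over its descendants $(z',i)$, including itself. By induction, it lies in $B(z,3\rho_j)$.

Suppose $B(z,\rho_j)$ meets the territory of a core that had no parent before stage $j$. That core is within distance $\rho_j+3\rho_j/4$ of $z$, so it becomes a child of $(z,j)$. Since $z$ was active, it follows that if $(z,j)$ has at most one child, then the part of $B(z,\rho_j)$ outside all earlier territories has measure greater than $\varepsilon$.

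These parts are pairwise disjoint. So at most $\nu(V)/\varepsilon$ cores have at most one child. The other cores are no more numerous than the leaves of the forest. □

### 3.4 Cells

The last lemma is the exponential-shift clustering of Miller et al. [18]. We include its short proof. Put $\lambda=4+\ln(2n)$.

**Lemma 5** *For each scale $j$, one can sample a family of subsets of $V$, called cells, each with a node called its hub, such that:*

1. *every node of a cell is within distance $\lambda\rho_j$ of its hub;*
2. *for every $v$, a designated cell $C_j(v)$ contains $B(v,2\rho_j)$;*
3. *the number $\omega_j(v)$ of cells containing $v$ satisfies $\mathbb E[\omega_j(v)^2]=O(1)$.*

*Proof* Give each node $c$ an independent exponential variable $\xi_c$ of mean $\rho_j$. The function $\Phi(v)=\max_c(\xi_c-d(c,v))$ is nonnegative and 1-Lipschitz. Define the cell with hub $c$ as
$$\{v:\ \xi_c-d(c,v)\ge\Phi(v)-4\rho_j\}.$$
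The cell of a node attaining $\Phi(v)$ contains $B(v,2\rho_j)$.

Condition on the $(i+1)$th largest of the values $\xi_c-d(c,v)$ and on the identities of the $i$ larger ones. By memorylessness, all of those lie within $4\rho_j$ of it with probability at most $(1-e^{-4})^i$. This bounds $\Pr[\omega_j(v)>i]$ and gives property 3.

With probability at least $1/2$, all $\xi_c$ are at most $\rho_j\ln(2n)$, which gives property 1. Resample until this happens. The moments at most double. □

## 4 Rounding algorithm for the metric kNDHP

### 4.1 The general framework

**Theorem 1** *For the metric $k$NDHP with arbitrary demands, $k\ge1$ and $L\ge2$, a randomized algorithm finds, in expected polynomial time, a feasible solution of expected weight $O(\log n\log\log n)\,z_k$. The implied constant is absolute.*

The algorithm applies the following proposition once to each class of Lemma 2.

**Proposition 1** *Given a unit solution $y$ and a nonempty set $U\subseteq V$, one can construct in expected polynomial time an edge set of expected weight*
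$$O(\log n\log\log n)\,d\cdot y+O(\log n)\sum_{s\in R}d(s,U)$$
*that contains, for each $(s,t)\in D$, an $L$-$st$-path with all internal nodes in $U$. This path is not the edge $st$ unless $s\in U$ or $t\in U$.*

*Proof of Theorem 1* Let $x$ be optimal for (1). Apply Proposition 1 to $y=x/k$ and to each of $U_1,\dots,U_{k+1}$, and take the union.

Each demand gets $k+1$ paths with disjoint sets of internal nodes. Two of them coincide only if both are the edge $st$, and at most two classes can produce that edge. Hence at least $k$ of the paths are distinct. The weight bound follows from $(k+1)/k\le2$, Lemma 2 and (2). □

The rest of this section proves Proposition 1. Rescale the weights so that $\max_{(s,t)\in D}d(s,t)=n$. Then $d\cdot y\ge n$. Define
$$f(v)=\max\{1,d(v,U)\},\qquad \hat d(uv)=d(u,v)+f(u)+f(v).$$
The function $f$ is 1-Lipschitz, and $f(R)\le d\cdot y+\sum_{s\in R}d(s,U)$.

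It suffices to build a graph $H$ on $V$ that contains an $L$-$st$-path for each demand and satisfies

$$\mathbb E[\hat d(H)]=O(\log n\log\log n)\,d\cdot y+O(\log n)\,f(R).\tag{4}$$

Indeed, let $\psi(v)$ be a node of $U$ nearest to $v$. For each edge $uv$ of $H$, buy $\psi(u)\psi(v)$, $u\psi(v)$ and $\psi(u)v$. For each terminal $s$, buy $s\psi(s)$. Loops are ignored. The total weight is at most $3\hat d(H)+f(R)$.

Given an $L$-$st$-path of $H$, replace each internal node by its image under $\psi$. If there is no internal node, use $(s,\psi(s),t)$. In the resulting walk, every edge has an end in $U$. Any $st$-path contained in this walk has the required properties.

Large hop bounds are easy. Suppose $L\ge2\log_2n$. Since $y$ has value at least one on every cut separating a demand, the algorithm of [13] gives a Steiner forest of weight at most $2\,d\cdot y$. Double and shortcut each tree into a path on its terminals, and replace that path by a balanced binary search tree. Each level weighs at most as much as the path, the depth is at most $\log_2n$, and all degrees are at most three. This gives (4).

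From now on $L<2\log_2n$. For $r>0$, let $\sigma(r)$ be the least $j\ge0$ with $\rho_j\ge r$. Thus $r\le\rho_{\sigma(r)}<4r$ when $r>1/4$. Set
$$K=\sigma(200n),\qquad\varepsilon=1/12,\qquad\eta_j=\rho_j/100,\qquad\rho_{-1}=0.$$
Sample the cells of Lemma 5 at every scale. Both $K$ and $\lambda$ are $O(\log n)$.

The graph $H$ consists of an *access network*, which leads terminals to hubs, and *bridges*, which complete the remaining demands.

### 4.2 The access network

For a scale $j$, put $w_j(e)=\min\{1,d(e)/\eta_j\}$ if $d(e)\ge\eta_j/(2L)$, and $w_j(e)=0$ otherwise. Define the measure
$$\mu_j(v)=\sum_{e\ni v}w_j(e)y(e).$$
For a fixed edge $e$, the terms $\rho_jw_j(e)$ with $\eta_j\le d(e)$ form a geometric series. There are $O(\log L)$ other nonzero terms, each equal to $100d(e)$. Hence

$$\sum_j\rho_j\,\mu_j(V)=O(\log L)\,d\cdot y.\tag{5}$$

Apply Lemma 3 to $\mu_j$ twice. Threshold $\varepsilon/4$ gives a set $W_j$, and threshold $\varepsilon/(2K)$ gives a set $S_j$.

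- The *rank* of a terminal $w$ is the largest scale $j$ such that $w\in W_j$ or $\eta_j\le f(w)$.
- The *power* of $w$ is the largest scale $j$ such that $w\in S_j$ or $j\le\operatorname{rank}(w)$.

The access network $H_0$ has the following edges for each terminal $w$.

- For each scale $j\le\operatorname{power}(w)$, join $w$ to a terminal of maximum power in $B(w,3\rho_j)$ and to a terminal of maximum rank in that ball.
- For each scale $j\le\operatorname{rank}(w)$, join $w$ to the hub of every cell of scale $j$ containing $w$.

**Lemma 6** $\mathbb E[\hat d(H_0)]=O(\log n)\,\big(\log L\cdot(d\cdot y)+f(R)\big)$.

*Proof* We have $\hat d(wv)\le2d(w,v)+2f(w)$. So the edges added for $w$ have expected $\hat d$-weight
$$O\big(\rho_{\operatorname{power}(w)}+\lambda\rho_{\operatorname{rank}(w)}+Kf(w)\big).$$
Sum over $w$, using $|W_j|=O(\mu_j(V))$, $|S_j|=O(K\mu_j(V))$ and (5). □

For $h\ge1$, say that a terminal $s$ *holds scale $j$ at time $h$* if $H_0$ has a path of at most $h-1$ edges from $s$ to a terminal in $B(s,\rho_j)$ of rank at least $j$.

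Consider a demand with end $s$, and its random path $v_0=s,v_1,\dots$, where the last node is repeated indefinitely. Let $Q_h$ be the largest number such that
$$\Pr\Big[\max_{g\le h}d(s,v_g)\ge Q_h\Big]\ge\varepsilon.$$
Put $q_0=0$, and $q_h=\max\{f(s),Q_h\}$ for $h\ge1$. Then

$$\Pr[v_h\notin B(s,q_h)]<\varepsilon.\tag{6}$$

**Lemma 7**

1. *If $s$ holds $j$ at time $h$ and $d(s,z)\le\rho_j$, then $H_0$ joins $s$ to the hub of $C_j(z)$ by at most $h$ edges.*
2. *If $s$ holds $i$ at time $h$, $i<j$, and $\mu_j(B(s,\rho_i))\ge\varepsilon/4$, then $s$ holds $j$ at time $h+1$.*
3. *If $h\ge1$ and the scale $j$ satisfies $\rho_j\le100q_h$, then $s$ holds $j$ at time $h$.*

*Proof* For part 1, the terminal in the definition lies in $B(z,2\rho_j)\subseteq C_j(z)$, so it is joined to the hub.

The other parts use the following observation.

(∗) *Let $w\in B(s,\rho_i)$ be a terminal of power at least $i$. In at most one edge, $w$ reaches a terminal of $B(s,4\rho_i)$ whose power is at least that of every terminal in $B(s,2\rho_i)$. The same holds for rank in place of power in the conclusion.*

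This is true because $B(s,2\rho_i)\subseteq B(w,3\rho_i)\subseteq B(s,4\rho_i)$. In part 2, the set $W_j$ meets $B(s,2\rho_i)$, so (∗) gives the claim.

For part 3, if $\eta_j\le f(s)$, then $s$ itself has rank at least $j$. So assume $f(s)<\eta_j\le Q_h$, which implies $j\ge1$. Let $\mathcal X$ be the event that one of $v_1,\dots,v_h$ is at distance at least $\eta_j$ from $s$. Its probability is at least $\varepsilon$.

Fix a scale $i\le j$. On $\mathcal X$, follow the path up to its first node at distance at least $\eta_i$ from $s$. The edges of weight below $\eta_i/(2L)$ cover at most half of this distance. So the values $w_i(e)$ on this initial part sum to at least $1/2$. Each of its edges starts at one of $v_0,\dots,v_{h-1}$, inside $B(s,\eta_i)$. Taking expectations gives

$$\mu_i(B(s,\eta_i))\ge\varepsilon/2,\qquad \mu_j(Z)\ge\tfrac12\Pr[\mathcal X\text{ and }v_0,\dots,v_{h-1}\in Z]\quad\text{for all }Z\subseteq V.\tag{7}$$

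Let $\pi(i)$ be the maximum power of a terminal in $B(s,2\rho_i)$. We have $\pi(-1)\ge0$. For $0\le i<j$, we have $\pi(i)\ge i+1$, by (7) and $\eta_{i+1}\le\rho_i$. Hence the sequence
$$i_0=-1,\qquad i_{g+1}=\min\{j-1,\pi(i_g)\}$$
increases strictly until it reaches $j-1$. Put $i^*=i_{h-1}$. We claim that

$$\mu_j(B(s,\rho_{i^*}))\ge\varepsilon/4.\tag{8}$$

If $i^*=j-1$, this follows from (7). Otherwise $i_{g+1}=\pi(i_g)$ for all $g\le h-2$, and there are at most $K$ such indices. For each of them, $S_{i_{g+1}+1}$ misses $B(s,2\rho_{i_g})$. Hence the edges of weight at least $\eta_{i_{g+1}+1}$ with an end in $B(s,\rho_{i_g})$ have total $y$-value below $\varepsilon/(2K)$.

With probability at least $1-\varepsilon/2$, the path avoids all these edges. Since $\rho_{i_g}+\eta_{i_{g+1}+1}\le\rho_{i_{g+1}}$, induction then gives $v_g\in B(s,\rho_{i_g})$ for all $g\le h-1$. So (7) implies (8).

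By (8), some terminal in $B(s,2\rho_{i^*})$ has rank at least $j$. If $h=1$, this terminal is $s$. Otherwise let $g^*$ be the first index with $i_{g^*}=i^*$, so that $1\le g^*\le h-1$.

Starting at $s$, apply (∗) for power at the scales $i_1,\dots,i_{g^*-1}$. After $g$ steps, the current terminal has power at least $i_{g+1}$ and lies within $4\rho_{i_g}\le\rho_{i_{g+1}}$ of $s$, so the next step is available. Finally apply (∗) for rank at scale $i^*$. We reach a terminal of rank at least $j$ within distance $4\rho_{i^*}\le\rho_j$ of $s$, using at most $h-1$ edges. □

### 4.3 Routing the demands

Fix a demand $(s,t)$ with random path $P$. Put $\Delta=d(s,t)$ and $J=\sigma(\Delta)$. Let $q_h$ be as above, and let $q'_h$ be defined in the same way from $t$, along the reversed path.

Call the demand *easy* if $s$ and $t$ hold $J$ at times whose sum is at most $L$. By Lemma 7(1), $H_0$ then contains an $L$-$st$-path, since both ends reach the hub of $C_J(s)$.

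Suppose the demand is not easy. We first show that one edge of $P$, in a fixed position, usually covers most of the distance.

If $f(s)\ge2\Delta$, then $f(t)\ge\Delta$, and both ends hold $J$ at time 1. The same applies with $s$ and $t$ exchanged. Hence $f(s),f(t)<2\Delta$, and in particular $\rho_J<4\Delta$.

Let $v_{\alpha+1}$ be the first node of $P$ outside $B(s,\Delta/4)$, and define $\beta$ symmetrically from $t$. The two balls are disjoint, so $\alpha+\beta\le|P|-1\le L-1$. Let $a$ and $b$ be the least integers with $\Pr[\alpha\le a]\ge\varepsilon$ and $\Pr[\beta\le b]\ge\varepsilon$.

By Lemma 7(3), $s$ holds $J$ at time $a+1$, and $t$ holds $J$ at time $b+1$. Therefore $a+b\ge L-1$. With probability at least $1-2\varepsilon$, we have both $\alpha\ge a$ and $\beta\ge b$. It follows that

$$a+b+1=L,\tag{9}$$

and that on this event $\alpha=a$, $\beta=b$, $|P|=L$ and $d(v_a,v_{a+1})\ge\Delta/2$.

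The minimality of $a$ gives $Q_a\le\Delta/4$, so $q_a<2\Delta$. Likewise $q'_b<2\Delta$. Exchange $s$ and $t$ if necessary so that

$$q_a\le q'_b.\tag{10}$$

Then $b\ge1$, since $b=0$ would force $a=0$ and $L=1$.

Let $j_Y=\sigma(q'_b)\le J+1$ and $Y=C_{j_Y}(t)$. By Lemma 7, $t$ reaches the hub of $Y$ in at most $b$ edges. Define the measure
$$\nu_{Y,J}(u)=\sum\{\,y(uv):\ v\in Y,\ d(u,v)\ge\rho_J/8\,\}.$$
Compute its cores by Lemma 4, once for each pair $(Y,J)$.

Let $\mathcal E$ be the event that $v_a\in B(s,q_a)$, $v_{a+1}\in Y$ and $d(v_a,v_{a+1})\ge\Delta/2$. By (6), applied at both ends,

$$\Pr[\mathcal E]\ge1-4\varepsilon,\qquad\Pr[\mathcal E\text{ and }v_a=u]\le\nu_{Y,J}(u)\quad\text{for all }u.\tag{11}$$

**Case 1** $a=0$.

Here $\nu_{Y,J}(s)\ge1/2$. Add a bridge from $s$ to the hub of $Y$. By (9), the demand is served.

In the other cases $a\ge1$. Apply (3) to the ball $B(s,\rho_{\sigma(q_a)})$. By (11), we obtain a core $(z,i)$ with $\rho_i\le4q_a$ such that

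$$\Pr[\mathcal E\text{ and }v_a\in B(z,5\rho_i)]\ge1-5\varepsilon.\tag{12}$$

Put $\ell=d(s,z)$ and $r=\max\{5\rho_i,f(z)\}$. Then $\ell\le21q_a$. Since $f(z)\le f(s)+\ell$, we also have $r\le22q_a$. Note that $r$ depends only on the core.

**Case 2** $a\ge1$ and $\ell\le\lambda r$.

Let $j=\sigma(\max\{\ell,r\})$ and $M=C_j(z)$. We have $\rho_j\le88q_a<200n$, so $j\le K$. By Lemma 7, $s$ reaches the hub of $M$ in at most $a$ edges. Add a bridge between the hubs of $M$ and $Y$. By (9), the demand is served.

**Case 3** $a\ge1$ and $\ell>\lambda r$.

Here $r<\ell/4$. We claim that $q_{a-1}<\ell/4$. Suppose not. Then $a\ge2$, and by Lemma 7(3), $s$ holds $j_1=\min\{J,\sigma(5\ell/4)\}$ at time $a-1$. If $j_1<J$, then (12) gives $\mu_J(B(s,\rho_{j_1}))\ge1-5\varepsilon$, and Lemma 7(2) applies. In either case $s$ holds $J$ at time $a$. As $t$ holds $J$ at time $b+1$, the demand is easy, a contradiction.

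If $a=1$, let $X=\{s\}$, regarded as a cell of scale $j_X=-1$ with hub $s$. Otherwise let $j_X=\sigma(q_{a-1})$ and $X=C_{j_X}(s)$. In both cases $\rho_{j_X}\le\ell$, and $s$ reaches the hub of $X$ in at most $a-1$ edges.

Let $j$ be the integer in $[\sigma(r),\sigma(\ell/\lambda)]$ divisible by the highest power of two, say $2^g$. It is the only multiple of $2^g$ in this interval, so

$$j=2^g\lceil\sigma(r)/2^g\rceil=2^g\lfloor\sigma(\ell/\lambda)/2^g\rfloor.\tag{13}$$

Thus either end of the interval determines $j$ up to $O(\log K)$ possibilities. This device comes from two-hop shortcutting of a path [1].

Let $M=C_j(z)$. Add a bridge between the hubs of $X$ and $M$, and another between the hubs of $M$ and $Y$. The demand is served by at most $(a-1)+2+b=L$ edges.

By (6) and (12), with probability at least $1-6\varepsilon=1/2$ we have $v_{a-1}\in B(s,q_{a-1})\subseteq X$ and $v_a\in B(z,r)\subseteq M$. Consequently,

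$$y\big(\{uv:\ u\in X,\ v\in M,\ \ell/2\le d(u,v)\le3\ell/2\}\big)\ge1/2.\tag{14}$$

### 4.4 The weight of the bridges

A bridge requested by several demands is added only once.

**Lemma 8** *The bridges have expected $\hat d$-weight $O(\log n\log\log n)\,d\cdot y$.*

*Proof* First consider the bridges to the hub of $Y$, for a fixed pair $(Y,J)$. Case 1 contributes at most $2\nu_{Y,J}(V)$ of them. In Cases 2 and 3, the other end is determined by a core and a scale $j$. For a given core, $j$ lies in $[\sigma(r),\sigma(\lambda r)]$ or has the first form in (13). This leaves $O(\log\log n)$ values. By Lemma 4, there are $O(\log\log n)\,\nu_{Y,J}(V)$ bridges in total.

In Cases 2 and 3 we have $\rho_j\le88q_a\le88\rho_{j_Y}$, by (10). Also $\ell$, $f(s)$ and $f(t)$ are $O(\Delta)$. Hence, in all three cases, the bridge has $\hat d$-weight $O(\rho_J+\lambda\rho_{j_Y})$.

Sum over $(Y,J)$ and expand $\nu_{Y,J}(V)$. An edge $e=uv$ contributes
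$$O(\log\log n)\,y(e)\sum_{J:\,\rho_J\le8d(e)}\ \sum_{j_Y\le J+1}\big(\omega_{j_Y}(u)+\omega_{j_Y}(v)\big)\big(\rho_J+\lambda\rho_{j_Y}\big).$$
The inner sum has expectation $O((K+\lambda)\rho_J)$, and the outer sum is geometric. So the expected contribution is $O(\log n\log\log n)\,y(e)d(e)$.

Now consider the bridges between $X$ and $M$ in Case 3. For each pair $(X,M)$ that occurs, fix one demand that requests it. Since $\lambda\rho_j\le4\ell$ and $f(z)\le\ell$, the bridge has $\hat d$-weight $O(\ell+\lambda\rho_{j_X})$. By (14), we can pay for it by charging $O(y(e)(d(e)+\lambda\rho_{j_X}))$ to each edge $e$ counted there.

Fix $e=uv$, with $u$ on the side of $X$. Every charge to $e$ has $\rho_{j_X}\le2d(e)$ and $\ell\in[2d(e)/3,2d(e)]$. By the second form in (13), the scale of $M$ lies in a set $I(e)$ of $O(\log K)$ values determined by $d(e)$. With $\omega_{-1}=1$, the total charge is
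$$O(y(e))\sum_{j\in I(e)}\ \sum_{j_X:\,\rho_{j_X}\le2d(e)}\omega_{j_X}(u)\,\omega_j(v)\,\big(d(e)+\lambda\rho_{j_X}\big).$$
By Lemma 5 and the Cauchy–Schwarz inequality, $\mathbb E[\omega_{j_X}(u)\omega_j(v)]=O(1)$. The expected charge is therefore $O((K+\lambda)\log K)\,y(e)d(e)$. Summing over the edges and their two orientations completes the proof. □

Let $H$ consist of $H_0$ and the bridges. It serves every demand by Section 4.3. Since $L<2\log_2n$, Lemmas 6 and 8 give (4). All the probabilities used by the algorithm are computed from the explicit path distributions, and all the clusterings are found in expected polynomial time. This proves Proposition 1, and hence Theorem 1.

### 4.5 The impact of the connectivity

The proof shows that, up to the approximation ratio, the optimum depends on $k$ only through a factor $k$ and the nearest-neighbor distances of the terminals.

**Corollary 1** *Let $\mathrm{OPT}_k$ be the optimum of a metric instance with $L\ge2$, and let $A_k=kz_1+\sum_{s\in R}T(s)$. Then*
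$$A_k/3\le\mathrm{OPT}_k\le O(\log n\log\log n)\,A_k.$$
*This statement and Theorem 1 also hold when the paths need only be edge-disjoint.*

*Proof* We have $kz_1\le z_k\le\mathrm{OPT}_k$, and (2) gives the lower bound. For the upper bound, use an optimal solution for $k=1$ as the unit solution in the proof of Theorem 1. Finally, (1) is also a relaxation of the edge-disjoint problem, and the paths we construct are edge-disjoint. □

## 5 Integrality gap for the kNDHP with L = 3

For a demand $(s,t)$, let $\Pi_{st}$ be the convex hull of the incidence vectors of the edge sets containing $k$ node-disjoint $L$-$st$-paths. The intersection of these polytopes is the strongest relaxation that treats the demands one at a time.

**Theorem 2** *For all integers $k\ge1$ and $p\ge2$, there is an instance with $L=3$ on $n\le(kp)^{O(p)}$ points of the Euclidean plane, and a vector $x\in\bigcap_{(s,t)\in D}\Pi_{st}$, such that every feasible solution has weight at least $(p/30)\,d\cdot x$.*

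*Proof* We allow coinciding points and prove the bound with $p/28$. A sufficiently small perturbation then gives the statement.

*The instance.* Put
$$m=p-1,\quad g=8kp^2,\quad b=32g^2,\quad Q=4bg,\quad N=2kp\,b^m,\quad h_i=bQ^i,\quad W=Nh_m.$$
For each $c\in\{0,\dots,b-1\}^m$, create a *site* at $(\sum_{i=1}^mc_iQ^i,\,0)$. Each site carries $k$ relay nodes, numbered $1,\dots,k$.

For $0\le i\le m$, a *block of level $i$* is a set of sites obtained by fixing $c_{i+1},\dots,c_m$. There are $b^{m-i}$ such blocks. Each has $b^i$ sites, all within distance $h_i$ of its leftmost site. At height $h_i$ above that site, place a *group* of $N(Q/b)^{m-i}$ terminals. There are $W/h_i$ terminals of level $i$ in total.

A group of level $i$ has the following distances to other nodes:

- at least $h_i/2$ to every node outside the group;
- at least $Q^{i+1}=4gh_i$ to every other group of level $i$;
- more than $gh_i$ to every group of a higher level.

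This is the left side of the instance. The right side is a copy translated horizontally by $2\Delta$, where $\Delta=pW/b^m\ge2h_m$. An edge between the two sides is *crossing*, and its weight lies in $[\Delta,3\Delta]$. For each $i$, every left terminal of level $i$ forms a demand with every right terminal of level $m-i$.

*The fractional point.* Give value $b^{-i}$ to each edge from a terminal of level $i$ to a relay of its block. Give value $b^{-m}$ to each crossing edge between relays with the same number. All other values are zero. Then
$$d\cdot x\le2p\cdot2kW+kb^m\cdot3\Delta=7kpW.$$

For a demand $(s,t)$, choose a site uniformly and independently in each of its two blocks. Their relays give $k$ node-disjoint 3-$st$-paths, which use each edge $e$ with probability at most $x(e)$. Since $\Pi_{st}$ is upward closed in $[0,1]^E$, we have $x\in\Pi_{st}$.

*Integer solutions.* Suppose a solution $F$ has weight less than $kp^2W/4$. Then it has fewer than $kpb^m/4$ crossing edges. So at least half of the terminals in each group meet no crossing edge. Among these, choose as *representative* one whose incident edges in $F$ have minimum total weight. Call a representative of level $i$ *cheap* if this weight is at most $gh_i$.

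Fix a side and a level $i$. The incident weights of its $W/h_i$ terminals sum to at most $2d(F)$. Hence the average incident weight of its representatives is at most $kp^2h_i=gh_i/8$, and at least $7/8$ of them are cheap. All neighbors in $F$ of a cheap representative are within distance $gh_i$, and at most $2g$ of them lie outside its group.

Let $E_i$ be the set of crossing edges $uv\in F$ such that $u$ is a neighbor of a cheap left representative of level $i$, and $v$ is a neighbor of a cheap right representative of level $m-i$. Every path of at most three edges between two such representatives has exactly three edges, with its middle edge in $E_i$. Distinct cheap representatives of one side and level have no common neighbor. Therefore
$$|E_i|\ge k(7/8)^2b^m\ge kb^m/2.$$

Let $i<i'$ and $uv\in E_i\cap E_{i'}$. The node $u$ is a neighbor of a cheap left representative of level $i'$. It lies outside that representative's group, because it is also within $gh_i$ of a group of level $i$. So there are at most $2gb^{m-i'}$ choices for $u$. The same argument on the right side, at level $m-i$, gives at most $2gb^i$ choices for $v$. Thus
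$$\sum_{i'>i}|E_i\cap E_{i'}|\le4g^2b^m\sum_{r\ge1}b^{-r}\le b^m/4.$$

It follows that $|E_0\cup\dots\cup E_m|\ge p\,(kb^m/2-b^m/4)\ge kpb^m/4$, a contradiction. Every solution therefore has weight at least $kp^2W/4\ge(p/28)\,d\cdot x$. □

**Corollary 2** *Fix $k$ and let $L=3$. On metric instances with at most $n$ nodes, the worst integrality gap of the formulation of [8], and that of (1), is $O(\log n\log\log n)$ and $\Omega(\log n/\log\log n)$. The lower bound holds in the Euclidean plane.*

*Proof* The formulation of [8] contains the $st$-cut and 3-$st$-path-cut inequalities. So Lemma 1 and Theorem 1 give the upper bound. Both relaxations contain $\bigcap\Pi_{st}$, and for fixed $k$, Theorem 2 has $p=\Omega(\log n/\log\log n)$. □

## 6 Conclusion

With metric weights, the $k$NDHP can be approximated within $O(\log n\log\log n)$ for arbitrary demands, every connectivity and every hop bound $L\ge2$. Raising $k$ does not worsen this guarantee. On the other hand, for $L=3$, no fixed value of $k$ makes the integrality gap bounded, even in the plane. A formulation with constant gap on Euclidean instances would therefore need inequalities that couple several demands.

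Three questions remain. The upper and lower bounds differ by a factor of order $(\log\log n)^2$. The lower bound concerns relaxations, so it does not exclude a constant-factor algorithm of another kind. Finally, our constants are large, and we have not tested whether the rounding is useful as a primal heuristic in branch-and-cut.
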